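# Ensemble-Tight Asymptotics up to the Constant Term for Spherical Codes over the MAC with Additive Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple access channel (MAC) with a fixed number of users, independent spherical codebooks and joint nearest neighbor (JNN) decoding. The additive noise is i.i.d. with unit power and finite sixth moment, and is otherwise arbitrary. For two users, Wang, Bai, Wu and Zhou proved a second-order inner bound with remainder $O(n^{1/4})$, and left open both an ensemble converse and the third-order term. We settle both questions for any number of users: the inner and outer bounds for the ensemble share the third-order term $\frac12\log n$ and differ by $O(1)$ nats. We then determine the ensemble error probability to within $o(n^{-1/2})$ in the fixed-error regime, including at corner points. This identifies the constant term, which we give in closed form when a single rate constraint is active. For the random access channel (RAC) with sub-blocks of comparable lengths and decoding over sets of distinct messages, we prove that the third-order term $\frac12\log n$ is achievable.

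## I. Introduction

A receiver can often measure the power of the channel noise without knowing its distribution. A natural design in this situation is to keep the codebooks and the minimum-distance decoder that suit Gaussian noise. Lapidoth [2] showed that this mismatched design attains the Gaussian rates over point-to-point (P2P) and multiple access channels. Scarlett, Tan and Durisi [3] found the exact P2P dispersion of the spherical ensemble, which depends on the noise through its fourth moment.

For Gaussian noise, much finer results are available. The P2P normal approximation [4] has third-order term $\frac12\log n$ [5]. Its constant term was bounded in [12], following Moulin's work on discrete channels [11], and the single-user spherical ensemble has recently been evaluated without the union bound [13], [14]. For the Gaussian MAC, second-order inner bounds appear in [6], [7]. Yavas, Kostina and Effros [8] proved third-order achievability for the Gaussian MAC and RAC. Tan [9] proved a second-order converse for all codes at the two corner points of the two-user region. Higher-order expansions under successive cancellation were studied in [10].

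For non-Gaussian noise, the closest work is that of Wang, Bai, Wu and Zhou [1]. Their Theorem 1 gives a two-user inner bound for JNN decoding with remainder $O(n^{1/4})$. They identify two obstacles to going further. First, a sum of spherical codewords is not spherical, which blocks the converse argument of [3]. Second, their pairwise error bound lacks the factor $n^{-1/2}$ that produces the third-order term. To our knowledge, both problems have remained open.

### A. Main Contributions

We fix the number $K$ of users and their powers. The noise is i.i.d. with unit power and finite sixth moment unless we say otherwise.

First, we approximate the ensemble error probability from both sides to within $O(n^{-1/2})$, uniformly over all message sizes (Theorem 1). This replaces the remainder $O(n^{1/4})$ of [1] by $\frac12\log n+O(1)$ and supplies the matching ensemble converse (Corollary 2). The second-order conclusions need only a finite fourth moment.

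Second, we compute the term of order $n^{-1/2}$ exactly (Theorem 3 and Corollary 4). The noise may be discrete, and no non-lattice condition is needed. At corner points, competing message tuples occur in clusters, and the formula accounts for this. We claim no novelty for the single-user Gaussian case.

Third, we prove third-order achievability for the RAC when the sub-blocks have comparable lengths and the decoder searches over sets of distinct messages (Theorem 5).

As in [3], our converse statements concern the error probability averaged over the spherical ensemble under JNN decoding. They are not converses for arbitrary codes or decoders.

### B. Organization for the Rest of the Paper

Section II defines the two models, and Section III states and discusses the results. Sections IV and V contain the proofs for the MAC and the RAC. Section VI concludes, and the Appendix evaluates the closed-form constant.

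## II. Problem Formulation

### Notation

Logarithms are natural, $[K]=\{1,\dots,K\}$, $\delta=n^{-1/2}$ and $\mathsf C(P)=\frac12\log(1+P)$. We write $\varphi$ for the standard Gaussian density in any dimension, $\Phi$ for the scalar Gaussian cdf, $Q=1-\Phi$, and $\gamma$ for Euler's constant.

Let $\mathcal S$ be the family of nonempty subsets of $[K]$, and $\mathcal S(S)$ the family of nonempty subsets of $S$. Put
$$P_S=\sum_{i\in S}P_i,\qquad a_S=1+P_S,\qquad M_S=\prod_{i\in S}M_i .$$
Let $e_j(S)$ be the $j$-th elementary symmetric polynomial in $(P_i)_{i\in S}$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $K$ and the powers.

### A. The $K$-User MAC

User $i$ has a uniform message $W_i\in[M_i]$ and a power $P_i>0$. The receiver observes
$$\mathbf Y=\sum_{i=1}^K\mathbf X_i(W_i)+\mathbf Z\in\mathbb R^n. \tag{1}$$
The messages, codebooks and noise are independent. Our standing assumption is that of [1]: the coordinates of $\mathbf Z$ are i.i.d. copies of a variable $Z$ with
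$$\mathsf E[Z^2]=1,\qquad \xi:=\mathsf E[Z^4],\qquad \mathsf E[Z^6]<\infty. \tag{2}$$

**Definition 1.** In the *spherical JNN ensemble*, the codewords $\mathbf X_i(m)$ are independent, and $\mathbf X_i(m)$ is uniform on the sphere of radius $\sqrt{nP_i}$. The decoder returns the tuple $(m_1,\dots,m_K)$ that minimizes $\|\mathbf Y-\sum_i\mathbf X_i(m_i)\|$. Ties count as errors.

The ensemble error probability $\mathrm P_{\rm e}^n$ is the probability that the decoded tuple is wrong, averaged over messages, codebooks and noise.

### B. RAC with Unknown User Activity

We use the rateless scheme of [8] and [1]. Fix decoding times $0=n_0<n_1<\dots<n_K$. All users share one codebook of $M$ independent codewords. Each codeword consists of independent spherical sub-blocks of power $P$ and lengths $n_j-n_{j-1}$. An unknown number $k\in[K]$ of users send independent uniform messages.

The receiver stops at the first time $n_t$ at which the average received power is within $P/2$ of $1+tP$. It then outputs the $t$-element subset of $[M]$ whose codeword sum is nearest to the received vector. (The decoder in [1] also allows repeated indices.) An error occurs unless the output lists the $k$ transmitted messages. Let $M^*(\mathbf n,\boldsymbol\varepsilon)$ be the largest $M$ for which the ensemble error probability with $k$ active users is at most $\varepsilon_k$ for every $k\in[K]$.

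## III. Main Results and Discussions

### A. Preliminaries

We describe the message sizes by the normalized backoffs $\ell=(\ell_S)_{S\in\mathcal S}$, where
$$\ell_S=\frac{n\mathsf C(P_S)+\frac12\log n-\log M_S}{\sqrt n}. \tag{3}$$
Let $d=K(K+1)/2$ and index the coordinates of $\mathbb R^d$ by pairs $0\le i<j\le K$. With $P_0=1$, define the linear forms
$$\Lambda_S(g)=\frac1{a_S}\sum_{\substack{i<j\\ i,j\in S\cup\{0\}}}\sqrt{P_iP_j}\,g_{ij}. \tag{4}$$
Let $\omega\in\mathbb R^d$ have entries $\omega_{0i}=\sqrt{P_i}/2$ and all other entries zero. Put
$$\sigma^2=\xi-1,\qquad \kappa=\mathsf E[(Z^2-1)^3],\qquad H_n=\frac{\|\mathbf Z\|^2-n}{\sqrt n}.$$
Let $G\sim\mathcal N(0,I_d)$ and $H\sim\mathcal N(0,\sigma^2)$ be independent. For a family $\mathcal F\subseteq\mathcal S$, define
$$\Psi_{\mathcal F}(\ell|h)=\Pr\{\Lambda_T(G-h\omega)>-\ell_T\ \text{for all }T\in\mathcal F\},\qquad \Psi(\ell)=\mathsf E[\Psi_{\mathcal S}(\ell|H)]. \tag{5}$$
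Then $\Psi$ is the cdf of $\mathcal N(0,\mathbf V)$, where
$$V_{S,T}=\frac{(\xi-1)P_SP_T+4P_{S\cap T}+4e_2(S\cap T)}{4a_Sa_T}. \tag{6}$$
For $K=2$, this is the dispersion matrix of [1]. Finally, let $\mathbf C=(\mathsf C(P_S))_{S\in\mathcal S}$ and, with the sign convention of [8], $\mathrm Q_{\rm inv}(\mathbf V,\varepsilon)=\{\ell:\Psi(\ell)\ge1-\varepsilon\}$.

### B. Ensemble-Tight Third-Order Asymptotics for the MAC

**Theorem 1.** There is a constant $C$, depending only on $K$ and the powers, such that under (2) the spherical JNN ensemble satisfies
$$\big|\mathrm P_{\rm e}^n-(1-\Psi(\ell))\big|\le\frac{C\,\mathsf E[Z^6]}{\sqrt n} \tag{7}$$
for all $n$ and all $M_1,\dots,M_K$. For an arbitrary noise vector independent of the codebooks and messages,
$$\big|\mathrm P_{\rm e}^n-\big(1-\mathsf E[\Psi_{\mathcal S}(\ell|H_n)]\big)\big|\le\frac{C\,(1+\mathsf E[H_n^2])}{\sqrt n}. \tag{8}$$
For i.i.d. noise with $\mathsf E[Z^2]=1$ and only $\xi<\infty$, the left side of (7) tends to zero uniformly in the message sizes.

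**Corollary 2.** Assume (2), fix $\varepsilon\in(0,1)$, and put
$$\mathcal R_n(b)=n\mathbf C-\sqrt n\,\mathrm Q_{\rm inv}(\mathbf V,\varepsilon)+\big(\tfrac12\log n+b\big)\mathbf 1 .$$
There is a finite $B$ such that, for all large $n$ and all message sizes,
$$(\log M_S)_{S\in\mathcal S}\in\mathcal R_n(-B)\ \Longrightarrow\ \mathrm P_{\rm e}^n\le\varepsilon\ \Longrightarrow\ (\log M_S)_{S\in\mathcal S}\in\mathcal R_n(B). \tag{9}$$

The proofs are in Section IV-B. For $K=2$, the first implication in (9) sharpens [1, Theorem 1], and the second is the ensemble converse asked for there. In particular, the five inner bounds of [1, Corollary 2] are the exact second-order regions of the ensemble. For Gaussian noise, the first implication recovers the MAC inner bound of [8]. The matrix $\mathbf V$ is allowed to be singular, as it is for $K\ge3$.

Two lemmas remove the obstacles noted in [1]. Lemma 8 expresses the pairwise error probability through the forward channel by an exact identity, which yields the missing factor $n^{-1/2}$. Lemma 9 proves the converse from the convexity of Voronoi cells, so the codeword sums need not lie on a sphere.

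### C. The Constant Term for the MAC

Define
$$\alpha_S(\ell,h)=\frac{\partial\Psi_{\mathcal S}(\ell|h)}{\partial\ell_S},\qquad \beta_S(\ell,h)=\frac{\partial\Psi_{\mathcal S(S)}(\ell|h)}{\partial\ell_S}. \tag{10}$$
These satisfy $0\le\alpha_S\le\beta_S\le C$, and we use the convention $0\log0=0$. Let $\Theta(g)=\sum_{0\le i<j<k\le K}g_{ij}g_{jk}g_{ik}$, and define
$$\begin{aligned}\Pi_0(h,g)&=\Theta(g)+h^2\langle\omega,g\rangle-h\Big(\tfrac12\sum_{i=1}^K(g_{0i}^2-1)+\sum_{1\le i<j\le K}(g_{ij}^2-1)\Big),\\ \Pi(h,g)&=\Pi_0(h,g)+\frac{\kappa\,(h^3-3\sigma^2h)}{6\sigma^6}.\end{aligned} \tag{11}$$
The last term is omitted when $\sigma=0$.

**Theorem 3.** Fix a noise law satisfying (2) and a number $L<\infty$. Uniformly over all message sizes with $\min_S\ell_S\ge-L$, the spherical JNN ensemble satisfies
$$1-\mathrm P_{\rm e}^n=\Psi(\ell)+\frac{\Psi_1(\ell)}{\sqrt n}+o(n^{-1/2}), \tag{12}$$
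where
$$\begin{aligned}\Psi_1(\ell)={}&\mathsf E\big[\Pi(H,G)\,\mathbb 1\{\Lambda_S(G-H\omega)>-\ell_S\ \text{for all }S\}\big]\\&-\sum_{S\in\mathcal S}\mathsf E\big[\alpha_S(\ell,H)\big(\gamma+\ell_S^2+\log\beta_S(\ell,H)\big)\big].\end{aligned} \tag{13}$$

The proof is in Section IV-C. By Theorem 1, for each $\varepsilon<1$ there is an $L$ such that, for large $n$, all message sizes with $\mathrm P_{\rm e}^n\le\varepsilon$ satisfy $\min_S\ell_S\ge-L$. Thus (12) covers the whole fixed-error regime.

The function $\beta_S$ records an effect that has no P2P counterpart. It is the conditional density of $\Lambda_S(G-H\omega)$ at $-\ell_S$ given $H=h$, multiplied by the conditional probability that the constraints of all proper subsets of $S$ hold. This second factor is less than one for the sum-rate constraint at a corner point. There, tuples that beat the transmitted one can share codewords and form large clusters, and a whole cluster causes only one error.

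When only one constraint is active, the constant has a closed form. Fix $S$ and abbreviate $P=P_S$, $a=a_S$, $e_j=e_j(S)$, $V=V_{S,S}$, $s^2=P+e_2$ and $z=Q^{-1}(\varepsilon)$. Define
$$\begin{aligned}\nu&=\frac{(6\sigma^4-\kappa)P^3}{48}+\frac{\sigma^2P(P+2e_2)}4+e_2+e_3+\frac{as^2}2,\\ b_S&=\frac{\nu\,(z^2-1)}{a^3V}-Vz^2+\frac{\sigma^2P}{2a}+\frac12\log\frac{2\pi \mathrm e\,s^2}{a^2}-\gamma .\end{aligned} \tag{14}$$

**Corollary 4.** Assume (2) and fix $\varepsilon\in(0,1)$. Suppose that $\ell_T\ge\log n$ for every $T\ne S$, and that
$$\log M_S=n\mathsf C(P_S)-\sqrt{nV}\,z+\tfrac12\log n+b_n$$
with $b_n$ bounded. Then
$$\mathrm P_{\rm e}^n=\varepsilon+\frac{\varphi(z)}{\sqrt{nV}}\,\big(b_n-b_S+o(1)\big). \tag{15}$$

The proof is in the Appendix. With $S=[K]$, the corollary gives the largest value of $\log M_{[K]}$ supported by the ensemble, to within $o(1)$ nats, along the relative interior of the sum-rate face. The sixth moment of the noise enters through $\kappa$. As a check, for $K=1$ and Gaussian noise the coefficient of $z^2$ in (14) is
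$$\frac{6+6P+4P^2+P^3}{6(1+P)^2(2+P)},$$
which is the Gaussian channel skewness of [12].

### D. RAC with Unknown User Activity

Let $V_k$ be the value of $V_{S,S}$ for $|S|=k$ when all powers equal $P$.

**Theorem 5.** Assume (2), and fix $\boldsymbol\varepsilon\in(0,1)^K$ and $\theta>0$. If $n_j-n_{j-1}\ge\theta n_K$ for every $j\in[K]$, then as $n_K\to\infty$,
$$\log M^*(\mathbf n,\boldsymbol\varepsilon)\ge\min_{k\in[K]}\frac1k\Big(n_k\mathsf C(kP)-\sqrt{n_kV_k}\,Q^{-1}(\varepsilon_k)+\frac12\log n_k\Big)-O(1). \tag{16}$$

The proof is in Section V. The first two terms agree with [1, Theorem 4], which leaves the logarithmic term unspecified. The third term matches the one obtained for Gaussian noise in [8].

## IV. Proofs for the MAC (Theorems 1 and 3)

### A. Lemmas

We take $n$ large throughout, since small $n$ can be absorbed into the constant of Theorem 1. By symmetry, we may suppose that every user sends message 1. Let $\mathbf X_i$ be the transmitted codewords and $\mathbf X_S=\sum_{i\in S}\mathbf X_i$. Define
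$$R=\|\mathbf Z\|^2,\qquad U_S=\|\mathbf Z+\mathbf X_S\|^2,\qquad D_S=\frac n2\log\frac{U_S}R+\frac12\log n-\log M_S. \tag{17}$$
Let $\mathcal E_S$ be the event that some tuple differing from the transmitted one exactly on $S$ is at least as close to $\mathbf Y$. Correct decoding is the event $\mathcal C=\bigcap_S\mathcal E_S^{\rm c}$.

For $R>0$, put $\mathbf X_0=\mathbf Z$ and let $G_n\in\mathbb R^d$ have entries
$$G_{n,ij}=\frac{\sqrt n\,\langle\mathbf X_i,\mathbf X_j\rangle}{\|\mathbf X_i\|\,\|\mathbf X_j\|}.$$
By rotation invariance, the conditional law of $G_n$ given $\mathbf Z$ does not depend on $\mathbf Z$. With $r=R/n=1+\delta H_n$, expanding the square gives
$$U_S=R+nP_S+2\sqrt n\Big(\sqrt r\sum_{i\in S}\sqrt{P_i}\,G_{n,0i}+\sum_{\substack{i<j\\ i,j\in S}}\sqrt{P_iP_j}\,G_{n,ij}\Big). \tag{18}$$
Define $\zeta\in\mathbb R^d$ by
$$\zeta_{0i}=\frac{G_{n,0i}}{\sqrt r}-\frac{H_n\omega_{0i}}r,\qquad \zeta_{ij}=\frac{G_{n,ij}}r\quad(1\le i<j), \tag{19}$$
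and set $\zeta=0$ if $R=0$. For $R>0$, (18) reads $U_S=a_SR\,(1+2\delta\Lambda_S(\zeta))$. Therefore
$$D_S>t\iff\Lambda_S(\zeta)>-\tau_n(\ell_S-\delta t),\qquad\text{where }\ \tau_n(x)=\frac{1-\mathrm e^{-2\delta x}}{2\delta}. \tag{20}$$

The first lemma refines the Gaussian approximation of codeword inner products used in [8].

**Lemma 6.** The vector $G_n$ has a continuous density $f_n$. Moreover, $f_n(g)\le C\mathrm e^{-c\|g\|^2}$, $f_n\to\varphi$ locally uniformly, and $\|f_n-(1+\delta\Theta)\varphi\|_{L^1}\le C\delta^2$.

*Proof.* Let $\Sigma(g)$ be the symmetric $(K+1)\times(K+1)$ matrix with unit diagonal and off-diagonal entries $\delta g_{ij}$. The Gram matrix of $K+1$ independent uniform unit vectors in $\mathbb R^n$ has density proportional to $(\det\Sigma)^{(n-K-2)/2}$ on the set where $\Sigma$ is positive definite [18, Section 5.1]. This function is continuous for $n\ge K+3$.

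The eigenvalues $\lambda$ of $\Sigma$ lie in $(0,K+1]$, where
$$\log\lambda\le\lambda-1-\frac{(\lambda-1)^2}{2(K+1)^2}.$$
Summing over the eigenvalues gives $\log\det\Sigma\le-\delta^2\|g\|^2/(K+1)^2$. So the unnormalized density is at most $\mathrm e^{-c\|g\|^2}$.

For $\|g\|\le n^{1/8}$, we have $\log\det\Sigma=-\delta^2\|g\|^2+2\delta^3\Theta(g)+O(\delta^4\|g\|^4)$. On this set, the unnormalized density is therefore
$$\mathrm e^{-\|g\|^2/2}\big(1+\delta\Theta(g)+O(\delta^2(1+\|g\|^6))\big).$$
Since $\int\Theta\varphi=0$, its total integral is $(2\pi)^{d/2}(1+O(\delta^2))$. All the claims follow. ∎

Let $\rho_S(u|w)$ be the density of $U_S$ given $R=w$. For a family $\mathcal F\ni S$, let $q_{S,\mathcal F}(t,t'|w)$ be the density in $t$ of
$$\Pr\{D_S\in dt,\ D_T>t'\ \text{for all }T\in\mathcal F\setminus\{S\}\mid R=w\}.$$
We always use the versions obtained by integrating over hyperplane sections.

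**Lemma 7.**

(a) For $u>0$ and $0<w\le\Gamma n$, we have $u\rho_S(u|w)\le Cn/\sqrt w$, where $C$ also depends on $\Gamma$.

(b) Given $R=w\in[n/2,2n]$, the density of $D_S$ is at most $C\delta$. For $S\ne T$, the density of $(D_S,D_T)$ is at most $C\delta^2$.

(c) The function $\partial_S\Psi_{\mathcal F}(\ell|h):=\partial\Psi_{\mathcal F}(\ell|h)/\partial\ell_S$ extends continuously to $\ell\in(-\infty,\infty]^{\mathcal S}$ and vanishes when $\ell_S=\infty$. If $\ell\to\ell^*$ in this set, $(w_n-n)/\sqrt n\to h$, and $t_n,t_n'=o(\sqrt n)$, then
$$\sqrt n\,q_{S,\mathcal F}(t_n,t_n'|w_n)\to\partial_S\Psi_{\mathcal F}(\ell^*|h).$$

*Proof.* (a) By (18), $U_S-w-nP_S=\langle v_S,G_n\rangle$ for a vector $v_S$ with $c\sqrt w\le\|v_S\|\le C\sqrt n$. Lemma 6 gives
$$\rho_S(u|w)\le\frac C{\|v_S\|}\exp\Big(-\frac{c\,(u-w-nP_S)^2}{\|v_S\|^2}\Big).$$
Multiply by $u\le Cn+|u-w-nP_S|$.

(b) The density of $D_S$ is $(2u/n)\rho_S(u|w)$, so (a) gives the first bound. The vectors $\delta v_S$ and $\delta v_T$ are continuous functions of $r\in[1/2,2]$ alone. They are linearly independent, because their $(0,i)$ coordinates have different nonempty supports. Hence $(U_S,U_T)$ has density at most
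$$\frac Cn\exp\Big(-\frac cn\big[(u-w-nP_S)^2+(u'-w-nP_T)^2\big]\Big).$$
Multiplying by the Jacobian $4uu'/n^2$ gives the second bound.

(c) Let $\tilde f_n$ be the density of $\zeta$ given $R=w_n$. By (19) and Lemma 6, $\tilde f_n(x)\to\varphi(x+h\omega)$ locally uniformly, and $\tilde f_n$ has a Gaussian envelope independent of $n$. By (20), $\sqrt n\,q_{S,\mathcal F}(t_n,t_n'|w_n)$ equals
$$\frac{\tau_n'(\ell_S-\delta t_n)}{\|\Lambda_S\|}\int_{\Lambda_S(x)=-\tau_n(\ell_S-\delta t_n)}\tilde f_n(x)\prod_{T\in\mathcal F\setminus\{S\}}\mathbb 1\{\Lambda_T(x)>-\tau_n(\ell_T-\delta t_n')\}\,dx .$$
Note that $\tau_n(x_n)\to x$ whenever $x_n\to x\in(-\infty,\infty]$.

If $\ell_S^*=\infty$, the prefactor is bounded and the envelope forces the integral to zero. Otherwise $\tau_n'(\ell_S-\delta t_n)\to1$. Translate the hyperplane to $\ker\Lambda_S$. Each $\Lambda_T$ with $T\neq S$ is nonconstant there, so the indicators converge almost everywhere. Dominated convergence gives the corresponding section integral of $\varphi(x+h\omega)$, which is $\partial_S\Psi_{\mathcal F}(\ell^*|h)$. The same argument applied to that section integral proves continuity in $\ell$. ∎

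Next, fix $\mathbf y$ with $\|\mathbf y\|^2=u>0$ and independent spherical codewords $\bar{\mathbf X}_i$, $i\in S$. For $T\subseteq S$, put $\bar U_T=\|\mathbf y-\bar{\mathbf X}_{S\setminus T}\|^2$. The pairwise error probability is $p_S(u,v)=\Pr\{\bar U_\emptyset\le v\}$.

**Lemma 8 (Reversal).** Fix thresholds $u_T\ge0$ for $\emptyset\ne T\subsetneq S$. Let $\tilde\rho(\cdot|w)\le\rho_S(\cdot|w)$ be the density of $U_S$, given $R=w$, restricted to the event that $U_T>u_T$ for all these $T$. Then
$$\Pr\{\bar U_\emptyset\le v,\ \bar U_T>u_T\ \text{for all }\emptyset\ne T\subsetneq S\}=\int_0^v\Big(\frac wu\Big)^{n/2-1}\tilde\rho(u|w)\,dw. \tag{21}$$
Consequently, for all $u>0$ and $v\in[n/\Gamma,\Gamma n]$,
$$p_S(u,v)\le C\delta\,(v/u)^{n/2}, \tag{22}$$
where $C$ also depends on $\Gamma$.

*Proof.* For fixed codewords, the substitution $\mathbf y=\mathbf z+\bar{\mathbf X}_S$ preserves Lebesgue measure. So for every measurable $F\ge0$,
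$$\int\mathsf E\,F\big((\|\mathbf y-\bar{\mathbf X}_{S\setminus T}\|^2)_{T\subseteq S}\big)\,d\mathbf y=\int\mathsf E\,F\big((\|\mathbf z+\bar{\mathbf X}_T\|^2)_{T\subseteq S}\big)\,d\mathbf z .$$
Both integrands are radial. In polar coordinates the two measures become the same multiple of $u^{n/2-1}du$ and $w^{n/2-1}dw$. Take $F$ to be the indicator of the constraints in (21), times an arbitrary nonnegative function of the coordinate $T=S$. This proves (21) for almost every $u$.

The left side of (21) is continuous in $u$, since each $\bar U_T$ with $T\ne S$ has the atomless law $\rho_{S\setminus T}(\cdot|u)$. The section integral $\tilde\rho(u|w)$ is continuous in $u$, as in Lemma 7(c), and Lemma 7(a) then gives continuity of the right side. Hence (21) holds for every $u>0$.

Taking all $u_T=0$ and using Lemma 7(a), we get
$$p_S(u,v)\le Cn\,u^{-n/2}\int_0^vw^{(n-3)/2}\,dw\le Cv^{-1/2}(v/u)^{n/2}. \qquad∎$$

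By the union bound and (22), on the event $\mathcal G=\{n/2\le R\le2n\}$,
$$\Pr\{\mathcal E_S\mid\mathbf X_1,\dots,\mathbf X_K,\mathbf Z\}\le M_S\,p_S(U_S,R)\le C\mathrm e^{-D_S}.$$
Integrating with Lemma 7(b) shows that, for $A\ge0$ and $w\in[n/2,2n]$,
$$\Pr\{\mathcal E_S,\ D_S>A\mid R=w\}\le C\delta\,\mathrm e^{-A}. \tag{23}$$

The converse counterpart of (23) has the form of the Verdú–Han bound [16]. Its proof is a packing argument in the spirit of Shannon [15].

**Lemma 9 (Packing).** For $A\ge0$ and $w\in[n/2,2n]$,
$$\Pr\{\mathcal C,\ D_S\le-A\mid R=w\}\le\delta\,\mathrm e^{-A}+C\mathrm e^{-cn}. \tag{24}$$

*Proof.* Apply one independent Haar rotation to all codewords and to the noise. This changes neither $\mathcal C$ nor $D_S$. So we may take $\mathbf Z$ uniform on the sphere of radius $\sqrt w$ and independent of the codebooks. In this proof we let the messages be uniform and condition on the codebooks.

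Let $\mathbf c_m$ be the $M_S$ codeword sums of the users in $S$, and let
$$\mathcal V_m=\{\mathbf y:\|\mathbf y-\mathbf c_m\|<\|\mathbf y-\mathbf c_{m'}\|\ \text{for all }m'\ne m\}.$$
These sets are disjoint and convex, and $\mathcal V_m$ contains $\mathbf c_m$ unless it is empty. Put $u_*=w(\delta M_S\mathrm e^{-A})^{2/n}$ and $\mathcal K_m=\mathcal V_m\cap\{\|\mathbf y\|^2\le u_*\}$. If $m$ is sent, the event in (24) implies $\mathbf c_m+\mathbf Z\in\mathcal K_m$.

Suppose that $\|\mathbf c_m\|^2\le u_*$. Then $\mathcal K_m$ is either empty or a convex set containing $\mathbf c_m$. It therefore contains the cone with apex $\mathbf c_m$ over its intersection with the noise sphere centered at $\mathbf c_m$. Hence
$$\Pr\{\mathbf c_m+\mathbf Z\in\mathcal K_m\}\le\frac{\operatorname{vol}(\mathcal K_m)}{\operatorname{vol}\{\|\mathbf y\|^2\le w\}}.$$
The sets $\mathcal K_m$ are disjoint subsets of one ball. So these messages contribute at most $(u_*/w)^{n/2}/M_S=\delta\mathrm e^{-A}$.

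For the other messages, the event in (24) implies $U_S<\|\mathbf X_S\|^2$, that is, $\sum_{i\in S}\sqrt{P_i}\,G_{n,0i}<-\sqrt w/2$. By Lemma 6, this has ensemble probability at most $C\mathrm e^{-cn}$. ∎

**Lemma 10.** Let $\eta=\delta(1+h^2)$. For every Borel set $\mathcal A\subseteq\mathbb R^d$,
$$\Big|\Pr\{\zeta\in\mathcal A\mid H_n=h\}-\mathsf E\big[\mathbb 1_{\mathcal A}(G-h\omega)(1+\delta\Pi_0(h,G))\big]\Big|\le C\min\{\eta,\eta^2\}. \tag{25}$$
For a fixed noise law satisfying (2), uniformly in $\mathcal A$,
$$\Pr\{\zeta\in\mathcal A\}=\mathsf E\big[\mathbb 1_{\mathcal A}(G-H\omega)(1+\delta\Pi(H,G))\big]+o(\delta). \tag{26}$$

*Proof.* Since $\delta\,\mathsf E|\Pi_0(h,G)|\le C\eta$, the bound (25) is trivial for $\eta>1/2$. Let $\eta\le1/2$ and put $y=\zeta+h\omega$. Inverting (19) gives
$$G_{n,0i}=\sqrt r\,y_{0i}-\frac{\delta h^2\omega_{0i}}{\sqrt r},\qquad G_{n,ij}=r\,y_{ij},\qquad r=1+\delta h,$$
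with Jacobian $r^{K/2+K(K-1)/2}$.

By Lemma 6, we may replace $f_n$ by $(1+\delta\Theta)\varphi$ at an $L^1$ cost of $C\delta^2\le C\eta^2$. Expand the resulting density of $y$ in the two parameters $\delta h$ and $\delta h^2$, each at most $\eta$ in modulus. All derivatives involved are bounded by polynomials times a fixed Gaussian function. The result is $\varphi(y)(1+\delta\Pi_0(h,y))$, with $L^1$ error at most $C\eta^2$. This proves (25).

Under (2), Rosenthal's inequality gives $\sup_n\mathsf E|H_n|^3<\infty$. Since $\min\{\eta,\eta^2\}\le\eta^{3/2}$, the error in (25) averages to $O(\delta^{3/2})$.

The function $\psi(h)=\Pr\{G-h\omega\in\mathcal A\}$ has derivatives of every order bounded uniformly in $\mathcal A$. Following Lindeberg, replace the summands $\delta(Z_i^2-1)$ of $H_n$ one at a time by Gaussians of the same variance. Taylor's formula to second order gives
$$|\mathsf E\psi(H_n)-\mathsf E\psi(H)|\le C\delta\,\mathsf E|Z^2-1|^3. \tag{27}$$
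Let $H^{(i)}$ be the sum of the other $n-1$ terms at the $i$-th replacement. Taylor's formula to third order shows that this replacement contributes
$$\frac{\kappa\delta^3}6\,\mathsf E\psi'''(H^{(i)})+O\big(\delta^3\,\mathsf E\min\{|Z^2-1|^3,\delta|Z^2-1|^4\}\big)+O(\delta^4).$$
Both remainders are $o(\delta^3)$. The argument for (27), applied to $\psi'''$, gives $\mathsf E\psi'''(H^{(i)})=\mathsf E\psi'''(H)+O(\delta)$ uniformly in $i$. Hence
$$\mathsf E\psi(H_n)=\mathsf E\psi(H)+\frac{\kappa\delta}6\,\mathsf E\psi'''(H)+o(\delta).$$
Gaussian integration by parts turns the middle term into the contribution of $\Pi-\Pi_0$.

Finally, $\mathsf E[\mathbb 1_{\mathcal A}(G-h\omega)\Pi_0(h,G)]=\sum_{j=0}^2h^j\chi_j(h)$, where the $\chi_j$ are bounded and Lipschitz uniformly in $\mathcal A$. Since $H_n\to H$ in law and $H_n^2$ is uniformly integrable, replacing $H_n$ by $H$ in this term costs $o(1)$ uniformly in $\mathcal A$. This proves (26). ∎

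The last lemma treats the critical range $D_S=O(1)$. We use the following case of the Chen–Stein bound [17, Theorem 1]. Let $N=\sum_mI_m$ be a finite sum of indicators with mean $\mu$. Suppose that each $I_m$ is independent of the family of indicators outside a neighborhood $\mathcal B_m\ni m$. Then $|\Pr\{N=0\}-\mathrm e^{-\mu}|\le b_1+b_2$, where
$$b_1=\sum_m\sum_{m'\in\mathcal B_m}\mathsf E I_m\,\mathsf E I_{m'},\qquad b_2=\sum_m\sum_{m'\in\mathcal B_m\setminus\{m\}}\mathsf E[I_mI_{m'}].$$

By rotation invariance, the probability of $\mathcal E_S$ given the transmitted codewords and the noise depends only on $(R,D_S)$.

**Lemma 11 (Poisson limit).** Suppose that $\ell\to\ell^*\in(-\infty,\infty]^{\mathcal S}$ with $\ell_S^*<\infty$, and that $v=v_n$ satisfies $(v-n)/\sqrt n\to h$. For every fixed $t\in\mathbb R$,
$$\Pr\{\mathcal E_S^{\rm c}\mid R=v,\ D_S=t\}\to\exp\big(-\mathrm e^{-t}\beta_S(\ell^*,h)\big).$$

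*Proof.* Throughout, $T$ ranges over the nonempty proper subsets of $S$. Put
$$u=v\,(\delta M_S\mathrm e^t)^{2/n},\qquad u_T=v\,(n^{-1/4}M_T)^{2/n},$$
and fix $\mathbf y$ with $\|\mathbf y\|^2=u$. Since $M_T\ge1$ and $\ell_T$ is bounded below, $u_T\in[n/2,2a_Tn]$ for large $n$. For $i\in S$, we also have
$$\log M_i=\log M_S-\log M_{S\setminus\{i\}}\ge cn-O(\sqrt n),$$
so $M_i\to\infty$.

For $m\in\mathcal I=\prod_{i\in S}\{2,\dots,M_i\}$, define $\bar U_\emptyset(m)$ and $\bar U_T(m)$ from the codewords $\mathbf X_i(m_i)$. Call $m$ a *hit* if $\bar U_\emptyset(m)\le v$. The event $\mathcal E_S$ is the existence of a hit. Call a hit *regular* if $\bar U_T(m)>u_T$ for every $T$.

*Irregular hits.* If an irregular hit exists, then for some $T$ one of at most $M_{S\setminus T}$ partial sums lies within squared distance $u_T$ of $\mathbf y$. By (22), this has probability at most
$$\sum_TC\delta\,M_{S\setminus T}\,(u_T/u)^{n/2}\le C\mathrm e^{-t}n^{-1/4}.$$

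*Mean number of regular hits.* Let $I_m$ indicate that $m$ is a regular hit. Use (21) and substitute $w=v\mathrm e^{-2x/n}$. Since $(v/u)^{n/2}=\sqrt n\,\mathrm e^{-t}/M_S$, we obtain
$$\mu=\frac{|\mathcal I|}{M_S}\,\mathrm e^{-t}\int_0^\infty\mathrm e^{-x}\sqrt n\;q_{S,\mathcal S(S)}\big(t+x,\ \tfrac14\log n+x\ \big|\ v\mathrm e^{-2x/n}\big)\,dx .$$
By Lemma 7(a), the integrand is at most $C\mathrm e^{-x+x/n}$. By Lemma 7(c), it converges to $\mathrm e^{-x}\beta_S(\ell^*,h)$. Hence $\mu\to\mathrm e^{-t}\beta_S(\ell^*,h)$.

*Dependence.* Let $\mathcal B_m$ consist of the tuples that agree with $m$ in at least one coordinate. Then $b_1\le\mu^2\sum_{i\in S}(M_i-1)^{-1}\to0$. Suppose that $m'$ differs from $m$ exactly on $T$, and condition on codewords of $m$ for which $I_m=1$. By (22), $m'$ is then a hit with probability
$$p_T(\bar U_T(m),v)\le C\delta\,(v/u_T)^{n/2}=Cn^{-1/4}/M_T .$$
There are at most $M_T$ such $m'$, so $b_2\le C\mu n^{-1/4}\to0$. The Chen–Stein bound completes the proof. ∎

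### B. Proof of Theorem 1 and Corollary 2

*Step 1: reduction to a threshold event.* Let $\Omega=\{\Lambda_S(\zeta)>-\tau_n(\ell_S)\ \text{for all }S\}$. When $R>0$, this is the event that every $D_S$ is positive. Summing (23) and (24) over $S$ with $A=0$ gives
$$\big|\Pr\{\mathcal C\mid R=w\}-\Pr\{\Omega\mid R=w\}\big|\le C\delta,\qquad w\in[n/2,2n]. \tag{28}$$

*Step 2: Gaussian approximation.* If $|x|\le1/(4\delta)$, then $|\tau_n(x)-x|\le2\delta x^2\le|x|/2$. Otherwise $x$ and $\tau_n(x)$ have the same sign, and both have modulus at least $1/(8\delta)$. So any random variable $N$ with density $f$ satisfies
$$\big|\Pr\{N>-\tau_n(x)\}-\Pr\{N>-x\}\big|\le8\delta\sup_{|y|\ge|x|/2}y^2f(y)+64\delta^2\,\mathsf E[N^2]. \tag{29}$$
For $N=\Lambda_T(G-h\omega)$, the right side is at most $C\delta(1+h^2)$. Together with (25), this gives, for every family $\mathcal F$ and every real vector $\ell$,
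$$\big|\Pr\{\Lambda_T(\zeta)>-\tau_n(\ell_T)\ \forall T\in\mathcal F\mid H_n=h\}-\Psi_{\mathcal F}(\ell|h)\big|\le C\delta(1+h^2). \tag{30}$$

By (28) and (30), on $\mathcal G$ we have
$$\big|\Pr\{\mathcal C\mid H_n=h\}-\Psi_{\mathcal S}(\ell|h)\big|\le C\delta(1+h^2).$$
Outside $\mathcal G$ we have $\delta h^2\ge1/4$, so the same bound is trivial. Averaging over $H_n$ proves (8).

For i.i.d. noise of unit power, $1+\mathsf E[H_n^2]=\xi\le\mathsf E[Z^6]$ and $\mathsf E|Z^2-1|^3\le2\mathsf E[Z^6]$. Thus (8) and (27) give (7). If only $\xi<\infty$, use the central limit theorem in place of (27). The convergence is uniform because $\Psi_{\mathcal S}(\ell|\cdot)$ is bounded and Lipschitz uniformly in $\ell$. This proves Theorem 1.

*Step 3: the rate region.* The number $\Psi(\ell)$ is the standard Gaussian measure of a polyhedron in $\mathbb R^{d+1}$. Let $V_{\max}=\max_SV_{S,S}$. For $x\ge0$, the polyhedron for $\ell+x\mathbf 1$ contains the $(x/\sqrt{V_{\max}})$-neighborhood of the one for $\ell$. The Gaussian isoperimetric inequality [19] therefore gives
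$$\Phi^{-1}\big(\Psi(\ell+x\mathbf 1)\big)\ge\Phi^{-1}\big(\Psi(\ell)\big)+x/\sqrt{V_{\max}} .$$

Let $C'\delta$ denote the right side of (7), and take $x=B\delta$ with $B$ large. For large $n$, the condition $\Psi(\ell-B\delta\mathbf 1)\ge1-\varepsilon$ implies $\Psi(\ell)\ge1-\varepsilon+C'\delta$, and hence $\mathrm P_{\rm e}^n\le\varepsilon$. In turn, $\mathrm P_{\rm e}^n\le\varepsilon$ implies $\Psi(\ell)\ge1-\varepsilon-C'\delta$, and hence $\Psi(\ell+B\delta\mathbf 1)\ge1-\varepsilon$. These are the two implications in (9). ∎

### C. Proof of Theorem 3

*Step 1: compactness.* The function $\Psi_1$ extends continuously to the compact set $[-L,\infty]^{\mathcal S}$. This follows from Lemma 7(c), dominated convergence and two observations. The function $\alpha\log\beta$ is bounded and continuous on $\{0\le\alpha\le\beta\le C\}$. Also, $\mathsf E[\alpha_S(\ell,H)]$ is at most the $\mathcal N(0,V_{S,S})$ density at $\ell_S$, so $\ell_S^2\,\mathsf E[\alpha_S(\ell,H)]\to0$ as $\ell_S\to\infty$.

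It therefore suffices to show that $\sqrt n\,(\Pr\{\mathcal C\}-\Psi(\ell))\to\Psi_1(\ell^*)$ along every sequence with $\ell\to\ell^*\in[-L,\infty]^{\mathcal S}$. Below, $\alpha_S$ and $\beta_S$ are evaluated at $(\ell^*,H)$, and terms with $\ell_S^*=\infty$ are zero.

*Step 2: the threshold event.* By (26),
$$\Pr\{\Omega\}=\Psi(\tau_n(\ell))+\delta\,\mathsf E\big[\Pi(H,G)\,\mathbb 1\{\Lambda_S(G-H\omega)>-\ell_S^*\ \forall S\}\big]+o(\delta), \tag{31}$$
where $\tau_n$ acts coordinatewise. If $\ell_S^*=\infty$, then (29) with $N=\Lambda_S(G-H\omega)$ shows that replacing $\tau_n(\ell_S)$ by $\ell_S$ costs $o(\delta)$. For the other coordinates, $\tau_n(\ell_S)=\ell_S-\delta\ell_S^2+O(\delta^2)$. The mean value theorem then gives
$$\Psi(\tau_n(\ell))=\Psi(\ell)-\delta\sum_S(\ell_S^*)^2\,\mathsf E[\alpha_S]+o(\delta). \tag{32}$$

*Step 3: isolating one critical constraint.* Chebyshev's inequality gives $\Pr\{\mathcal G^{\rm c}\}=O(\delta^2)$. Fix $A>0$. Within $\mathcal G$, discard three events:

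- Decoding is correct and $D_S<-A$ for some $S$. By (24), this has probability at most $C\delta\mathrm e^{-A}+o(\delta)$.
- For some $S$, the event $\mathcal E_S$ occurs and $D_S>A$. By (23), this has probability at most $C\delta\mathrm e^{-A}$.
- Two distinct sets satisfy $|D_S|\le A$ and $|D_T|\le A$. By Lemma 7(b), this has probability at most $CA^2\delta^2$.

Let $\mathcal H_S=\mathcal G\cap\{|D_S|\le A,\ D_T>A\ \forall T\ne S\}$. On what remains of $\mathcal G$, the difference $\mathbb 1_{\mathcal C}-\mathbb 1_\Omega$ vanishes outside the disjoint events $\mathcal H_S$. On $\mathcal H_S$, it equals $\mathbb 1_{\mathcal E_S^{\rm c}}-\mathbb 1\{D_S>0\}$. Thus
$$\sqrt n\,\big(\Pr\{\mathcal C\}-\Pr\{\Omega\}\big)=\sum_S\mathsf E[F_{n,S}(H_n)]+O(\mathrm e^{-A})+o(1).$$
Here, with $v=n+\sqrt n\,h$, we set $F_{n,S}(h)=0$ for $v\notin[n/2,2n]$, and otherwise
$$F_{n,S}(h)=\int_{-A}^A\big(\Pr\{\mathcal E_S^{\rm c}\mid R=v,D_S=t\}-\mathbb 1\{t>0\}\big)\,\sqrt n\,q_{S,\mathcal S}(t,A|v)\,dt .$$

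*Step 4: passing to the limit.* By Lemma 7(b), the integrand is uniformly bounded. Lemmas 7(c) and 11 give its limit along every sequence $h_n\to h$. When $\ell_S^*=\infty$, Lemma 7(c) alone shows that the limit is zero. Since $H_n\to H$ in law, the extended continuous mapping theorem gives
$$\mathsf E[F_{n,S}(H_n)]\to\mathsf E\Big[\alpha_S\int_{-A}^A\big(\exp(-\beta_S\mathrm e^{-t})-\mathbb 1\{t>0\}\big)\,dt\Big].$$

For $\beta>0$, the function $\exp(-\beta\mathrm e^{-t})$ is a Gumbel cdf with mean $\gamma+\log\beta$. So the inner integral over $\mathbb R$ equals $-\gamma-\log\beta_S$, and the integral of its modulus is at most $C+|\log\beta_S|$. Since $\alpha_S\le\beta_S\le C$, we may let $A\to\infty$ by dominated convergence. We obtain
$$\Pr\{\mathcal C\}=\Pr\{\Omega\}-\delta\sum_S\mathsf E[\alpha_S(\gamma+\log\beta_S)]+o(\delta). \tag{33}$$
Combining (31)–(33) proves the theorem. ∎

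## V. Proof for the RAC (Theorem 5)

In this section, constants may also depend on $\theta$ and on the noise law. Let $M$ be the largest integer whose logarithm is at most the minimum in (16) minus a constant $B$, to be chosen. Fix the number $k$ of active users. Write $n=n_k$ and $m_j=n_j-n_{j-1}$ for $j\in[k]$.

*Step 1: repetition and timing errors.* Two users choose the same message with probability at most $K^2/M$, which is exponentially small. Suppose that the messages are distinct. The average received power at time $n_t$ has mean $1+kP$ and variance $O(1/n)$. Failing to stop exactly at $n_k$ requires a deviation of at least $P/2$ at some $t\le k$. By Chebyshev's inequality, this has probability $O(1/n)$.

*Step 2: the pairwise bound.* A decoding error at time $n$ requires a nonempty set $S\subseteq[k]$, say of size $t$, and $t$ distinct unsent codewords whose sum lies within distance $\sqrt R$ of $\mathbf Z+\mathbf X_S$. For each $S$, there are at most $M^t$ choices of these codewords. Let $p$ be the conditional probability for one choice, given the transmitted codewords and the noise.

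Let $R_j$ and $U_j$ be the energies of $\mathbf Z$ and $\mathbf Z+\mathbf X_S$ in sub-block $j$. Outside an event of probability $O(1/n)$, every $R_j$ lies in $[m_j/2,2m_j]$, and we assume this below.

The squared distances in the $k$ sub-blocks are conditionally independent. By (21) and Lemma 7(a) in dimension $m_j$, the $j$-th has density at most $Cn\,U_j^{-m_j/2}w^{(m_j-3)/2}$ for $w\le2n$. Dirichlet's integral over $\{\sum_jw_j\le R\}$ and Stirling's formula give
$$p\le Cn^kR^{(n-k)/2}\,\frac{\prod_j\Gamma\big(\frac{m_j-1}2\big)\,U_j^{-m_j/2}}{\Gamma\big(\frac{n-k}2+1\big)}\le C\delta\,\mathrm e^{-J},\qquad J:=\sum_{j=1}^k\frac{m_j}2\log\frac{nU_j}{m_jR}. \tag{34}$$

*Step 3: normal approximation.* Let $h_j=(R_j-m_j)/\sqrt{m_j}$ and $J_j=\frac{m_j}2\log(U_j/R_j)$. Then
$$\Big|J-\sum_jJ_j\Big|=\Big|\sum_j\frac{m_j}2\log\frac{R_j}{m_j}-\frac n2\log\frac Rn\Big|\le C\sum_jh_j^2,$$
because the linear terms of the logarithms cancel.

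Given the noise, the $J_j$ are independent. Apply (30) in dimension $m_j$ with $\mathcal F=\{S\}$. It shows that $(J_j-m_j\mathsf C(tP))/\sqrt{m_j}$ is within Kolmogorov distance $C\delta(1+h_j^2)$ of $\Lambda_S(G-h_j\omega)$.

Kolmogorov distance is subadditive under convolution, and $\sum_j\sqrt{m_j/n}\,h_j=H_n$. Hence, given the noise, $(J-n\mathsf C(tP))/\sqrt n$ is within distance $C\delta(1+\sum_jh_j^2)$ of $\Lambda_S(G-H_n\omega)$. Averaging over the noise and using (27), we get
$$\sup_x\Big|\Pr\{J\le n\mathsf C(tP)+x\sqrt{nV_t}\}-\Phi(x)\Big|\le C\delta. \tag{35}$$

*Step 4: conclusion.* By (35), $J$ falls in any unit interval with probability at most $C\delta$. Summing over the unit intervals above $\log(\delta M^t)$ shows that the set $S$ contributes at most
$$\mathsf E\min\{1,C\delta M^t\mathrm e^{-J}\}+O(1/n)\le Q\Big(\frac{n\mathsf C(tP)+\frac12\log n-t\log M}{\sqrt{nV_t}}\Big)+C\delta,$$
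where $C$ does not depend on $M$.

For $t<k$, the $Q$ term is exponentially small, since $\mathsf C(tP)/t>\mathsf C(kP)/k$. For $t=k$, it is at most $Q\big(Q^{-1}(\varepsilon_k)+kB/\sqrt{nV_k}\big)$. A sufficiently large fixed $B$ therefore makes the total error probability at most $\varepsilon_k$ for every $k$ and all large $n_K$. ∎

## VI. Conclusion

For a fixed number of users and i.i.d. noise with finite sixth moment, we determined the fixed-error performance of spherical codebooks under JNN decoding over the MAC, up to and including the constant term. The second-order region of [1] is exact for this ensemble, and the third-order term is $\frac12\log n$ for every such noise law. The noise affects the dispersion through its fourth moment, and the constant through its fourth and sixth moments.

For the RAC we proved only achievability. Lemma 9 uses rotation invariance over the whole block, which concatenated spherical codewords lack, so an ensemble converse for the RAC is not established here. We have also not addressed successive cancellation, or the best performance of other codebooks under JNN decoding.

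## Appendix: Proof of Corollary 4

Here $\ell_S=\sqrt V z-\delta b_n$, and the other constraints fail with probability $o(\delta)$. Thus
$$\Psi(\ell)=1-\varepsilon-\frac{\delta\,b_n\varphi(z)}{\sqrt V}+o(\delta).$$
By Theorem 3, it suffices to show that $\Psi_1(\ell^*)=b_S\varphi(z)/\sqrt V$, where $\ell_S^*=\sqrt Vz$ and $\ell_T^*=\infty$ for $T\ne S$.

Let $N=\Lambda_S(G-H\omega)/\sqrt V$ and $N'=a\Lambda_S(G)/s$. These are standard Gaussians with squared correlation $s^2/(a^2V)$.

We begin with the second line of (13). Only the set $S$ contributes, and $\alpha_S=\beta_S$ is the conditional density of $\sqrt VN$ at $-\sqrt Vz$ given $H$. Hence
$$\mathsf E[\alpha_SF(H)]=\frac{\varphi(z)}{\sqrt V}\,\mathsf E[F(H)\mid N=-z]$$
for any function $F$ of polynomial growth. On $\{N=-z\}$ we have $\beta_S=(a/s)\varphi(N')$. Moreover,
$$\mathsf E[N'^2\mid N=-z]=1+\frac{s^2(z^2-1)}{a^2V}.$$
The second line of (13) is therefore $\varphi(z)/\sqrt V$ times
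$$-\gamma-Vz^2+\frac12\log\frac{2\pi\mathrm e\,s^2}{a^2}+\frac{s^2(z^2-1)}{2a^2V}. \tag{36}$$

For the first line, note that $\Pi(H,G)-\sigma^2\langle\omega,G\rangle$ lies in the third Wiener chaos. Its conditional expectation given $N$ is thus $N^3-3N$ times its homogeneous cubic part evaluated at the vector of covariances with $N$. After multiplication by $a\sqrt V$, these covariances are:

- $-\sigma^2P/2$ for $H$;
- $\sqrt{P_iP_j}$ for $G_{ij}$ with $i,j\in S\cup\{0\}$;
- zero for the other coordinates of $G$.

At this rescaled vector, the cubic part equals
$$(e_2+e_3)+\frac{\sigma^4P^3}8+\frac{\sigma^2P}2\Big(\frac P2+e_2\Big)-\frac{\kappa P^3}{48}=\nu-\frac{as^2}2 .$$
Also, $\mathsf E[\langle\omega,G\rangle\mid N]=PN/(2a\sqrt V)$. Now use
$$\mathsf E[N\mathbb 1\{N>-z\}]=\varphi(z),\qquad \mathsf E[(N^3-3N)\mathbb 1\{N>-z\}]=(z^2-1)\varphi(z).$$
The first line of (13) is then $\varphi(z)/\sqrt V$ times
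$$\frac{(\nu-as^2/2)(z^2-1)}{a^3V}+\frac{\sigma^2P}{2a}. \tag{37}$$
The sum of (36) and (37) is $b_S$. ∎

## References

[1] Y. Wang, L. Bai, Z. Wu, and L. Zhou, "Achievable second-order asymptotics for MAC and RAC with additive non-Gaussian noise," arXiv:2410.10312, 2024.

[2] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[3] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[5] V. Y. F. Tan and M. Tomamichel, "The third-order term in the normal approximation for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

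[6] E. MolavianJazi and J. N. Laneman, "A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[7] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Second-order rate region of constant-composition codes for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[8] R. C. Yavas, V. Kostina, and M. Effros, "Gaussian multiple and random access channels: Finite-blocklength analysis," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, 2021.

[9] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231, 2026.

[10] K. Bao, W. Xu, and X. You, "Non-asymptotic sphere-packing bounds for finite-blocklength scalar Gaussian multiple-access and broadcast channels," arXiv:2611.04647, 2026.

[11] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017.

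[12] R. C. Yavas, V. Kostina, and M. Effros, "Third-order analysis of channel coding in the small-to-moderate deviations regime," arXiv:2203.01418, 2022.

[13] "Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint," arXiv:2612.29212, 2026.

[14] N. Zlatanov, "Random spherical codes at high SNR: Error transitions, fixed-error data rates, and converse gaps," arXiv:2607.14768, 2026.

[15] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, no. 3, 1959.

[16] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.

[17] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, no. 1, 1989.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

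[19] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.
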